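# NESTED INVERSIONS: A SHORT PROOF OF THE SHARED-GUMBEL COUPLING GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference training of discrete diffusion models compares candidates whose tokens are revealed in random orders. The main theorem on Candidate-specific Context Coupling ($C^3$) states that shared Gumbel keys minimize the expected Kendall distance between Plackett–Luce orders, for all candidate pairs at once. The same keys therefore minimize upper bounds on the discrepancy between sampled and context-averaged losses. We give a simpler proof. Once positions are numbered by the difference of two candidates' priorities, shared keys place one inversion set inside the other, and optimality follows without evaluating any probability. One count then handles equal and unequal lengths, and one convexity comparison handles pairwise and listwise losses. The proof is self-contained, retains every constant, and applies to arbitrary eligible sets.

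## 1 INTRODUCTION

A masked diffusion model scores a completed sequence after seeing only some of its tokens. When a nonlinear loss compares several such scores, its expectation depends on how the visible sets are drawn together. The $C^3$ sampler (Anonymous, 2027) gives each candidate its own reveal priorities and perturbs all of them by the same Gumbel keys.

Its guarantee comes in three statements. Proposition 1 of that paper proves Kendall optimality on a common eligible set. Its Corollary 1 derives a preference-discrepancy bound that shared keys minimize. Its Proposition 2 extends both to unequal lengths, for pairwise and listwise losses. The proofs compare disagreement probabilities pair by pair, estimate visible sets separately for equal and unequal lengths, and expand each loss to second order. This invites a question: *how much of that work does the full guarantee need?*

Three observations suffice. Adding a nonincreasing sequence to a list of keys creates no new inversion in their decreasing order. Two sets of equal size have differences of equal size, whatever the lengths of the candidates. Finally, both losses are built from log-sum-exp and affine terms.

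**Contributions. Order optimality:** We reduce the ordering theorem to one set identity and one inclusion. **Discrepancy bounds:** We prove the equal-length, unequal-length, pairwise, listwise, and noisy-score bounds in a single argument that invokes no result of the $C^3$ paper. **Further consequences:** The same steps characterize all Kendall-optimal couplings and reduce the length-mismatch term.

## 2 RELATED WORK

**Random orders and their couplings.** Sorting Gumbel-perturbed priorities is a classical way to sample Plackett–Luce orders (Yellott, 1977; Kool et al., 2019). We verify it by the integral evaluated in Chatterjee et al. (2023, Theorem 2.1). Sharing the keys is an instance of common random numbers (Glasserman & Yao, 1992), and Daliri et al. (2024) observe that it is optimal for two items. Achab et al. (2018) bound the Kendall transport cost below by the summed differences of pairwise marginals. The $C^3$ paper shows that shared Gumbels attain this bound, and it contains the only earlier proof of the full guarantee known to us. Our proof uses the inversion count as a Lipschitz certificate of optimality, a standard device in optimal transport (Villani, 2009). Inclusion of inversion sets is the weak order on permutations (Björner & Brenti, 2005).

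**Visible sets and nonlinear losses.** Counting reversed pairs between two prefixes is familiar from top-$k$ comparison (Fagin et al., 2003; Pal & Michel, 2014), and the $C^3$ paper also uses it. We take from that paper the reference context and the associated splitting of a score difference. Zhu et al. (2025) control the bias of a diffusion preference loss through score variance. Our curvature inequality is the bound of Böhning (1992), which we reprove. Applying Jensen's inequality to a quadratic minus a convex function is the idea behind Hölder's defect formula (Steele, 2004). The contribution here is the shorter route through these elementary tools.

## 3 PRELIMINARIES

**Orders and couplings.** Candidate $k\in\{1,\dots,K\}$ has a finite eligible set $I_k$ and fixed real priorities $(\eta_{k\ell})_{\ell\in I_k}$. Its Plackett–Luce law on orders of $I_k$ is

$$P_k(\pi)=\prod_{r=1}^{|I_k|}\frac{e^{\eta_{k,\pi(r)}}}{\sum_{s\ge r}e^{\eta_{k,\pi(s)}}}.$$

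A *coupling* $\Lambda$ is a joint law of $(\pi_1,\dots,\pi_K)$ with marginals $P_k$. The *shared-Gumbel* construction draws independent standard Gumbels $G_\ell$ on $\bigcup_k I_k$ and sorts each $I_k$ by decreasing $\eta_{k\ell}+G_\ell$. Ties have probability zero.

Let $d_{ij}$ count the unordered pairs of positions in $C_{ij}=I_i\cap I_j$ that $\pi_i$ and $\pi_j$ order differently. Put $D_{ij}(\Lambda)=\mathbb E_\Lambda d_{ij}$ and $p_{k,\ell r}=\sigma(\eta_{k\ell}-\eta_{kr})$, where $\sigma(x)=1/(1+e^{-x})$.

**Contexts and scores.** Draw a progress value $t$, a set $U\subseteq\bigcup_k I_k$, and optional scoring noise $\varepsilon$. The triple $(t,U,\varepsilon)$ has a fixed law and is independent of the orders. Candidate $k$ reveals the set $S_k$ of the first $|U\cap I_k|$ positions of $\pi_k$. The $C^3$ sampler takes $U=\{\ell:u_\ell^{\rm cnt}\le t\}$ for independent uniforms $u_\ell^{\rm cnt}$. The law of $(\pi_k,t,U,\varepsilon)$ does not depend on $\Lambda$, so every coupling preserves each candidate's context law.

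Write $a_k(S)=a_k(S,t,\varepsilon_k)$ for the score with $S$ visible, and set $A_k=a_k(S_k)$. The *score-response conditions* are that $\mathbb EA_k^2<\infty$ and that, almost surely,

$$|a_k(S)-a_k(S')|\le L_k|S\triangle S'|\qquad\text{for all }S,S'\subseteq I_k\text{ with }|S|=|S'|,\tag{1}$$

where the $L_k\ge0$ are finite constants.

**Preference losses.** Fix $\beta>0$, weights $\omega_{ij}\ge0$ on the set $\mathcal P_R$ of strictly reward-ordered pairs, and a probability vector $q^R$. The losses are

$$\Phi^{\rm pair}(z)=\sum_{(i,j)\in\mathcal P_R}\omega_{ij}\log\bigl(1+e^{-\beta(z_i-z_j)}\bigr),\qquad \Phi^{\rm list}(z)=\mathrm{KL}\bigl(q^R\,\|\,\mathrm{softmax}(\beta z)\bigr).$$

For either loss, the discrepancy is $\Delta_\Lambda=\mathbb E_\Lambda\Phi(A)-\Phi(\mathbb EA)$.

## 4 COUPLING GUARANTEES FROM NESTED INVERSIONS

Section 4.1 states the ordering guarantee, and Section 4.2 states the discrepancy bounds. Section 4.3 recovers the original statements. Appendix A contains the complete proofs.

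### 4.1 OPTIMAL REVEAL ORDERS

**Proposition 1** (Simultaneous Kendall optimality)**.** *The shared-Gumbel construction is a coupling of $P_1,\dots,P_K$. For all $i\ne j$ at once, it attains*

$$\min_\Lambda D_{ij}(\Lambda)=\sum_{\{\ell,r\}\subseteq C_{ij}}|p_{i,\ell r}-p_{j,\ell r}|.\tag{2}$$

Kendall distance is the size of the symmetric difference of two inversion sets. It is at least the difference of their sizes, whose mean is fixed by the marginals. Number the common positions by decreasing $\eta_j-\eta_i$. Shared keys then make one inversion set contain the other, which gives equality (Appendix A.2).

### 4.2 PREFERENCE-DISCREPANCY BOUNDS

**A reference context.** For an ordered pair $(i,j)$, define

$$T_{ij}=\bigl\{\text{the first }|U\cap C_{ij}|\text{ elements of }C_{ij}\text{ in }\pi_i\bigr\}\;\cup\;\bigl(U\cap(I_j\setminus I_i)\bigr).$$

This subset of $I_j$ has the same size as $S_j$. Put $V_{ij}=\mathrm{Var}[A_i-a_j(T_{ij})]$, $m_{ij}=|I_j\setminus I_i|$, and

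$$B_{ij}(\Lambda)=\sqrt{V_{ij}}+2L_j\Bigl(\sqrt{D_{ij}(\Lambda)}+m_{ij}\Bigr).\tag{3}$$

**Corollary 1** (Discrepancy bounds and their minimizer)**.** *Assume the score-response conditions. For each pair, fix $b_{ij}$ to be either of the functions $B_{ij}$ and $B_{ji}$. Every coupling satisfies*

$$0\le\Delta^{\rm pair}_\Lambda\le\frac{\beta^2}{8}\sum_{(i,j)\in\mathcal P_R}\omega_{ij}\,b_{ij}(\Lambda)^2,\qquad 0\le\Delta^{\rm list}_\Lambda\le\frac{\beta^2}{4K}\sum_{i<j}b_{ij}(\Lambda)^2.\tag{4}$$

*Both right-hand sides are minimized by shared Gumbels.*

Convexity bounds each discrepancy by variances of score differences (Appendix A.1). A direct comparison of the equal-sized sets $T_{ij}$ and $S_j$ bounds those variances (Appendix A.3).

### 4.3 RECOVERING THE ORIGINAL STATEMENTS

**Common eligible set.** Here Equation 2 is Proposition 1 of the $C^3$ paper. Also $T_{ij}=S_i$ and $m_{ij}=0$, so the choice $b_{ij}=B_{ij}$ gives its Corollary 1 and its listwise Equation 23.

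**Unequal lengths.** Let $I_k=\{1,\dots,n_k\}$. In the pair $(i,j)$, call the shorter candidate $s$ and the other $h$, with $s=i$ in a tie. Then $m_{sh}=n_h-n_s$ and $T_{sh}=S_s\cup(U\cap(I_h\setminus I_s))$. This is the set $T_{h\leftarrow s}$ of that paper, so $V_{sh}$ is its $V^{\rm len}_{ij}$. Equations 2 and 4 with $b_{ij}=B_{sh}$ give its Proposition 2.

**Noisy scores.** The extensions to random scoring are included through $\varepsilon$.

## 5 COMPARISON WITH THE ORIGINAL PROOF

Table 1: **Steps in the two proofs.** Appendix numbers in the middle column refer to the $C^3$ paper.

| Step | Original proof | Present proof |
|---|---|---|
| Order optimality | Lower bound on each disagreement probability, nested threshold events, summation (A.2, A.7) | One set identity and one inclusion |
| Visible sets | A count for equal lengths (A.2); for unequal lengths, an auxiliary prefix, a product of unequal differences, control of their imbalance, and a further estimate on unmatched positions (A.7) | One count for all eligible sets |
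| Losses | Integral Taylor remainder, Hessian null direction, operator norm, and a separate logistic estimate (A.1, A.6) | One second-derivative comparison and Jensen's inequality |

The original ordering argument is already short. Both it and ours rest on the fact that shared keys can reverse a given pair in only one direction. The saving at that step is modest: a single numbering aligns these directions, so the comparison becomes deterministic. The larger saving is in the discrepancy bounds, where unequal lengths and the second loss need no argument of their own.

## 6 CONCLUSION

The shared-Gumbel guarantees follow from nested inversion sets, a count of reversed pairs, and Jensen's inequality. The argument keeps the original constants and allows eligible sets to overlap arbitrarily. As in the original theorem, the minimized loss quantity is an upper bound. We make no claim that shared keys minimize the discrepancy itself.

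## A PROOFS OF THE COUPLING GUARANTEES

Section A.1 treats the losses, Section A.2 proves Proposition 1, and Section A.3 proves Corollary 1. Section A.4 records consequences that the proofs do not use.

### A.1 ONE INEQUALITY FOR BOTH LOSSES

On $\mathbb R^n$, let $F(z)=\log\sum_k e^{z_k}$ and $Q(z)=\frac1{4n}\sum_{i<j}(z_i-z_j)^2$. Fix a direction $x$, and put $y_k=x_k-\frac1n\sum_i x_i$ and $p=\mathrm{softmax}(z)$. Using $(y_i-y_j)^2\le2y_i^2+2y_j^2$, the second derivatives along $x$ satisfy

$$0\le\partial_x^2F(z)=\sum_{i<j}p_ip_j(y_i-y_j)^2\le2\sum_kp_k(1-p_k)y_k^2\le\frac12\sum_ky_k^2=\partial_x^2Q(z).$$

Thus $F$ and $Q-F$ are convex. For a square-integrable vector $Z$, Jensen's inequality applied to each gives

$$0\le\mathbb EF(Z)-F(\mathbb EZ)\le\mathbb EQ(Z)-Q(\mathbb EZ)=\frac1{4n}\sum_{i<j}\mathrm{Var}(Z_i-Z_j).$$

Up to affine terms, which contribute no discrepancy, each logistic term is $F(\beta z_i,\beta z_j)$ and the listwise loss is $F(\beta z)$. Taking $n=2$ and $n=K$ yields

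$$0\le\Delta_\Lambda^{\rm pair}\le\frac{\beta^2}8\sum_{(i,j)\in\mathcal P_R}\omega_{ij}\mathrm{Var}(A_i-A_j),\qquad0\le\Delta_\Lambda^{\rm list}\le\frac{\beta^2}{4K}\sum_{i<j}\mathrm{Var}(A_i-A_j).\tag{5}$$

### A.2 NESTED INVERSIONS: PROOF OF PROPOSITION 1

**Marginals.** The variables $E_\ell=e^{-\eta_{k\ell}-G_\ell}$ are independent exponentials with rates $w_\ell=e^{\eta_{k\ell}}$, and $\pi_k$ sorts them increasingly. Take any distinct positions of $I_k$ and label them $1,\dots,n$. Integrating the joint density in the successive gaps $s_r=E_r-E_{r-1}$, with $E_0=0$, gives

$$\Pr(E_1<\dots<E_n)=\prod_{r=1}^n\int_0^\infty w_re^{-(w_r+\dots+w_n)s_r}\,ds_r=\prod_{r=1}^n\frac{w_r}{w_r+\dots+w_n}.$$

Using all positions shows that $\pi_k\sim P_k$. Using two shows that $\ell$ precedes $r$ with probability $p_{k,\ell r}$ under $P_k$.

**Optimality.** Fix $i\ne j$, and number $C_{ij}$ so that $\delta_\ell=\eta_{j\ell}-\eta_{i\ell}$ is nonincreasing. For $k\in\{i,j\}$, let $J_k$ be the set of pairs $\ell<r$ in $C_{ij}$ for which $r$ precedes $\ell$ in $\pi_k$. Any two orders satisfy

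$$d_{ij}=|J_i\triangle J_j|=|J_i|-|J_j|+2\,|J_j\setminus J_i|.\tag{6}$$

The mean of $|J_i|-|J_j|$ is the same for every coupling, and the last term is nonnegative. Under shared keys that term vanishes: if $\ell<r$ and $\eta_{jr}+G_r>\eta_{j\ell}+G_\ell$, then subtracting $\delta_r\le\delta_\ell$ gives $\eta_{ir}+G_r>\eta_{i\ell}+G_\ell$, so $J_j\subseteq J_i$. Shared Gumbels therefore minimize $D_{ij}$. The construction does not depend on $(i,j)$, so it minimizes all these quantities at once.

**Value.** The minimum is $\mathbb E|J_i|-\mathbb E|J_j|=\sum_{\ell<r}(p_{j,\ell r}-p_{i,\ell r})$. Each summand is nonnegative because $\delta_\ell\ge\delta_r$. Exchanging $\ell$ and $r$ leaves its absolute value unchanged, so the sum is the one in Equation 2. $\square$

### A.3 FROM ORDERS TO SCORES: PROOF OF COROLLARY 1

**Counting reversed pairs.** Fix an ordered pair $(i,j)$. Since $|T_{ij}|=|S_j|$, the disjoint sets $X=T_{ij}\setminus S_j$ and $Y=S_j\setminus T_{ij}$ have the same size $\rho$. Let $x\in X$ and $y\in Y$ both lie in $C_{ij}$. Then $x$ precedes $y$ in $\pi_i$ by the definition of $T_{ij}$, and $y$ precedes $x$ in $\pi_j$ by the definition of $S_j$. Hence

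$$|X\cap C_{ij}|\cdot|Y\cap C_{ij}|\le d_{ij}.\tag{7}$$

Only $m_{ij}$ positions of $I_j$ lie outside $C_{ij}$, so each factor is at least $\rho-m_{ij}$. It follows that $\rho\le\sqrt{d_{ij}}+m_{ij}$.

**Bounding the score difference.** Write

$$A_i-A_j=\bigl[A_i-a_j(T_{ij})\bigr]+\bigl[a_j(T_{ij})-a_j(S_j)\bigr].$$

By Equation 1, the second bracket has absolute value at most $2L_j\rho$. In particular it is bounded, so $V_{ij}$ is finite. The triangle inequalities for standard deviation and for the $L^2$ norm give

$$\sqrt{\mathrm{Var}(A_i-A_j)}\le\sqrt{V_{ij}}+2L_j\|\rho\|_2\le B_{ij}(\Lambda).\tag{8}$$

The left side is symmetric in $i$ and $j$, so it is at most $b_{ij}(\Lambda)$. Substitution into Equation 5 proves Equation 4.

**Minimization.** The variance $V_{ij}$ depends only on the law of $(\pi_i,t,U,\varepsilon)$, which is fixed. Both bounds therefore depend on $\Lambda$ only through the $D_{ij}(\Lambda)$, and they are nondecreasing in each. By Proposition 1, shared Gumbels minimize them. $\square$

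### A.4 FURTHER CONSEQUENCES

**All optimal couplings.** By Equation 6, a coupling exceeds the minimum of $D_{ij}$ by exactly $2\,\mathbb E|J_j\setminus J_i|$. It is optimal for that pair if and only if $J_j\subseteq J_i$ almost surely.

**A smaller length term.** The factors in Equation 7 are $\rho-u$ and $\rho-v$, where $u,v\ge0$ and $u+v\le m_{ij}$ because $X$ and $Y$ are disjoint. Thus $\rho^2\le d_{ij}+m_{ij}\rho$. Taking expectations and using $\mathbb E\rho\le\|\rho\|_2$ gives

$$\|\rho\|_2\le\tfrac12\Bigl(m_{ij}+\sqrt{m_{ij}^2+4D_{ij}(\Lambda)}\Bigr).$$

This quantity increases with $D_{ij}(\Lambda)$, so by Equation 8 it can replace $\sqrt{D_{ij}(\Lambda)}+m_{ij}$ throughout Corollary 1. It is strictly smaller whenever $m_{ij}$ and $D_{ij}(\Lambda)$ are both positive.
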